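# Borrowing Across Predictors Is NP-Hard: A Dichotomy for Exchangeable Local Clustering Priors on Incomplete Designs

Claude

*Autonomous unpublished manuscript*

Local clustering priors let related studies share some regression coefficients and not others, with agreement on one predictor counting as evidence of agreement on the rest. We show that this kind of borrowing has a computational price that no choice of exchangeable prior avoids. Consider any prior under which the clusterings form an infinite separately exchangeable family, with cluster values drawn independently of the clusterings. Let the errors be normal with known variance, and allow each study to measure only some predictors. Then either the clusterings are independent given global hyperparameters, or it is NP-hard in the worst case to approximate a single posterior mean or clustering probability to within a fixed constant. The second alternative holds exactly when the prior has the property that motivated the matrix stick-breaking process. Hardness persists when every predictor is measured in two studies and every study measures boundedly many predictors. The proof turns a form of label switching among four studies into a hardness reduction, without finiteness, smoothness or computability assumptions on the prior. It also shows that, with the same errors and designs, the marginal likelihood is NP-hard to approximate under every separately exchangeable prior on real matrices with full weak support.

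**Key Words:** Computational complexity; Dirichlet process; Label switching; Meta analysis; Pólya urn; Separate exchangeability.

## 1. Introduction

When several studies address the same questions, a meta analysis has to decide which of them resemble each other, and in what respects. Two studies may agree about one predictor and disagree about another. Moreover, few studies measure everything. In the bioassay analyzed by Dunson, Xue and Carin (2008), most laboratories ran only some of the protocols.

Let subject $i$ in study $m$ have response

$$y_{mi}=\mathbf{x}_{mi}'\boldsymbol\theta_m+\epsilon_{mi},\qquad \epsilon_{mi}\sim N(0,\sigma^2),\tag{1}$$

where $\boldsymbol\theta_m=(\theta_{m1},\dots,\theta_{mp})'$. The Dirichlet process (DP) of Ferguson (1973) suggests two priors. A single DP for the vectors $\boldsymbol\theta_m$ clusters all coefficients at once. A separate DP for each predictor clusters locally, but carries no information from one predictor to another. Dunson et al. (2008) introduced the matrix stick-breaking process (MSBP) to obtain local clustering together with

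$$\Pr(\theta_{12}=\theta_{22}\mid\theta_{11}=\theta_{21})>\Pr(\theta_{12}=\theta_{22}).\tag{2}$$

Many priors with similar aims have followed. See Dunson (2009), Petrone, Guindani and Gelfand (2009), Lee et al. (2013), Franzolini, De Iorio and Eriksson (2023), and Dombowsky and Dunson (2023). Rebaudo, Lin and Müller (2021) argue for separate exchangeability as the organizing principle for such models.

The MSBP has no known analogue of the urn scheme of Blackwell and MacQueen (1973), and its Gibbs sampler has no mixing guarantee. It is natural to look for a better construction, one that satisfies (2) and has a provably tractable posterior. We show that, unless P = NP, there is none among separately exchangeable priors with independently drawn cluster values, once incomplete designs are allowed. In this class (2) itself, adjusted for global hyperparameters, is the dividing line.

Hardness is known for Bayesian networks supplied as part of the input (Cooper, 1990; Dagum and Luby, 1993) and for particular models, such as latent Dirichlet allocation (Sontag and Roy, 2011). For the DP, Franzolini and Gaffi (2026) study the computational cost of slice samplers. We know of no earlier hardness result that covers an arbitrary fixed exchangeable prior.

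The closest work concerns constraint satisfaction. Thapper and Živný (2016) classify exact optimization of sums of finite-valued cost functions on a fixed finite domain. Their theorem implies hardness for any symmetric binary objective whose maximum lies only off the diagonal. Jonsson, Krokhin and Kuivinen (2009) prove hardness of approximation for related problems with $\{0,1\}$-valued objectives. On a continuous domain, Piddock (2025) proves hardness of approximation for Max-Cut on the sphere of each fixed dimension.

These results do not apply to a nonparametric prior. Its latent space may be infinite-dimensional, and the kernel on that space is itself random. Discretizing does not help, because the approximation gap for the discretized problem may be smaller than the discretization error. Our main technical result, Lemma 3, gives a gap for every uniformly totally bounded family of kernels with an off-diagonal maximum, subject to a mild positivity condition.

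Section 2 describes the priors and states the dichotomy. Section 3 gives the general criterion behind it. Section 4 treats examples, and Section 5 discusses the scope of the results. The Appendix contains the proofs.

## 2. A Dichotomy for Local Clustering Priors

### 2.1 Background

We call a task *NP-hard* if a polynomial-time algorithm for it would decide Boolean satisfiability in polynomial time. A randomized polynomial-time algorithm would then imply NP $\subseteq$ BPP. The prior is fixed and is not part of the input. Our reductions contain finitely many constants that depend on it, so the prior need not be computable.

We use two results from complexity theory.

*Fact 1* (Håstad, 2001). For each $\varepsilon>0$, there is a polynomial-time map from Boolean formulas to systems of equations $s_us_vs_w=b$, each in three distinct variables with values $\pm1$, with the following property. If the formula is satisfiable, some assignment satisfies a fraction at least $1-\varepsilon$ of the equations. Otherwise none satisfies a fraction above $1/2+\varepsilon$.

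*Fact 2* (Arora and Barak, 2009, Chapter 21). For each $\varepsilon>0$, there is $D$ such that, for every $n$, one can construct in time polynomial in $n$ a $D$-regular multigraph on $n$ vertices whose neighbor-averaging operator has $L^2$ norm at most $\varepsilon$ on functions of mean zero.

### 2.2 Formulation

Let $\omega$, $\xi_1,\xi_2,\dots$ and $\eta_1,\eta_2,\dots$ be independent and uniform on $[0,1]$. They encode the global hyperparameters, the studies and the predictors. A *local clustering prior* draws the $\theta_{mj}$ conditionally independently from

$$G_{mj}=\sum_{h\ge1}\pi_{mjh}\,\delta_{\Theta_{jh}}+\Big(1-\sum_{h\ge1}\pi_{mjh}\Big)G_{0j},\qquad \pi_{mjh}=\pi_h(\omega,\xi_m,\eta_j).\tag{3}$$

The $\pi_h$ are arbitrary nonnegative measurable functions with sum at most one. The base measures $G_{0j}$ are nonatomic and iid across $j$, possibly nonrandom. Given them, the atoms $\Theta_{jh}\sim G_{0j}$ are independent. Base measures and atoms are independent of $(\omega,\xi,\eta)$.

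Form (3) covers every infinite family of partitions of the studies whose law is invariant under separate permutations of studies and predictors. To see this, mark the blocks with independent uniform variables and apply the Aldous–Hoover theorem (Aldous, 1981; Kallenberg, 2005) to the array of marks. Enumerate the atoms of the law of a mark given $(\omega,\eta_j)$, and let $\pi_h$ be the probability of the $h$th atom given $(\omega,\xi_m,\eta_j)$. Marks outside these atoms are almost surely distinct.

Write $\kappa_{mm'}=\Pr(\theta_{mj}=\theta_{m'j}\mid\omega,\xi_m,\xi_{m'})$ for $m\ne m'$. We say that the prior *borrows across predictors* if

$$\Pr(\theta_{11}=\theta_{21},\ \theta_{12}=\theta_{22})>\Pr(\theta_{11}=\theta_{21},\ \theta_{32}=\theta_{42}).\tag{4}$$

The two sides differ by $E\{\operatorname{var}(\kappa_{12}\mid\omega)\}\geq0$. Without global hyperparameters the right side factors, and (4) is (2).

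We need only very simple designs. In a *paired data set*, each predictor $j=1,\dots,p$ is measured on one subject in each of two distinct studies, giving an outcome $z_j=(y,y')$. These subjects have the $j$th unit vector as their covariate in (1), and $\sigma$ is known. The *degree* of the data set is the largest number of predictors measured by one study. We denote the marginal likelihood by $\mathcal L$.

### 2.3 Main Result

*Theorem 1.* For every local clustering prior (3), exactly one of the following holds.

(a) The prior does not borrow across predictors. Then $G_{mj}=G_{1j}$ almost surely for all $m,j$, so the partitions are independent given $\omega$. For every $\varepsilon>0$, $\log\mathcal L$ can be approximated to within $\varepsilon p$ in polynomial time on paired data sets with outcomes in any fixed finite set.

(b) The prior borrows across predictors. Then there are constants $c>0$ and $\Delta<\infty$ and two rational outcomes $z^+,z^-$ such that each of the following tasks is NP-hard on paired data sets of degree at most $\Delta$ with outcomes in $\{z^+,z^-\}$:

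1. approximating $\log\mathcal L$ to within $cp$;
2. approximating $\Pr(\theta_{mj}=\theta_{m'j}\mid\text{data})$ to within $c$, for a given measured pair;
3. approximating $E(\theta_{mj}\mid\text{data})$ to within $c$, for a given measured coefficient.

Moreover, unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm samples the tie indicators of the measured pairs to within total variation distance $c$ of their posterior on all such data sets.

The last statement covers any Markov chain with polynomial-time initialization and updates, run for polynomially many iterations. It therefore applies to split–merge moves, tempering and reparameterizations. It concerns only ties, so solving the relabeling problem does not help.

### 2.4 Prediction Rules

An urn scheme gives the probability of the next tie when the earlier ties are known exactly. This problem is hard as well.

*Corollary 1.* Suppose that the prior (3) borrows across predictors, and that $\sum_h\pi_{mjh}=1$ and $0<\kappa_{12}<1$ almost surely. Let each outcome record only whether the two coefficients are equal. There are $c>0$ and $\Delta<\infty$ such that, on paired data sets of degree at most $\Delta$, it is NP-hard to approximate the probability of the data to within a factor $e^{cp}$. It is also NP-hard to approximate the conditional probability of the last outcome, given the others, to within a factor $e^c$.

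## 3. Label Switching and Posterior Computation

### 3.1 A General Criterion

Theorem 1 follows from a result that does not refer to clustering. A *pair model* consists of a random probability measure $\mu$ on the unit ball of a separable Hilbert space $\mathcal H$, together with bounded bilinear forms $k_z$ indexed by a finite set $\mathcal Z$ of outcomes. The study states $x_1,x_2,\dots$ are iid from $\mu$ given $\mu$, and $k_z(x_1,x_2)>0$ almost surely. If predictor $j$ is measured in the ordered pair of studies $(m_j,m_j')$, then

$$\mathcal L=E\prod_{j=1}^p k_{z_j}(x_{m_j},x_{m_j'}).\tag{5}$$

Bilinearity is automatic in our applications, because $k_z$ arises by integrating out the latent variable of the predictor.

*Theorem 2.* In a pair model, let $A$ and $B$ be finite products of the $k_z$, with repetitions allowed. Suppose that

$$\operatorname{ess\,sup}\,A(x_1,x_2)A(x_3,x_4)B(x_1,x_4)B(x_3,x_2)>\big\{\operatorname{ess\,sup}\,A(x_1,x_2)B(x_1,x_2)\big\}^2.\tag{6}$$

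Then there are $c>0$ and $\Delta<\infty$ such that approximating $\log\mathcal L$ to within $cp$ is NP-hard on paired data sets of degree at most $\Delta$. So is approximating the predictive density of the last outcome, given the others, to within a factor $e^c$.

The left side of (6) is the maximum likelihood of a four-study data set that is unchanged when studies $1,2$ are exchanged with studies $3,4$. The right side is the maximum subject to $x_1=x_3$. Thus (6) says that a symmetric data set is best explained asymmetrically. This is a form of label switching (Stephens, 2000).

Now let $(\theta_{mj})$ be any infinite separately exchangeable real array. In its Aldous–Hoover representation, let $P_\omega$ be the law of the array given $\omega$. Let $F_{mm'}$ be the law of $(\theta_{mj},\theta_{m'j})$ given $(\omega,\xi_m,\xi_{m'})$. A *checkerboard* is an array that equals $a$ when $s_m=t_j$ and $a'$ otherwise, where $a\ne a'$ and the $s_m,t_j$ are independent fair signs.

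*Corollary 2.* Assume normal errors with known variance. Suppose that the weak support of $(F_{12},F_{34},F_{14},F_{32})$ contains a point $(Q,Q,Q',Q')$ with $Q\neq Q'$. Then the conclusions of Theorem 2 hold for some finite set of rational outcomes. The assumption holds whenever the weak support of $P_\omega$ contains the law of a checkerboard, and hence for every prior with full weak support.

Ferguson (1973) asked that a nonparametric prior have large support and a manageable posterior. For incompletely observed matrices, Corollary 2 shows that these requirements conflict in the worst case.

### 3.2 From Label Switching to Hardness

The proof has three ingredients. The first says that, at any fixed precision, there are boundedly many kinds of study as seen by a randomly chosen study. It is a Hilbert space version of the compactness of the similarity metric for graphons (Lovász and Szegedy, 2010).

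*Lemma 1.* Let $\mu$ be a probability measure on the unit ball of $\mathcal H$, and let $k$ be a bilinear form of norm at most one. For $\delta>0$, the ball can be split into at most $K(\delta)$ classes, with $K(\delta)$ free of $\mu$ and $k$, such that $\int\{k(x,y)-k(x',y)\}^2\mu(dy)\le5\delta^2$ for $x,x'$ in the same class.

For the other two, consider a family of sets $D_\omega$ with symmetric functions $g:D_\omega\times D_\omega\to[0,1]$, which may depend on $\omega$. Put $\Gamma=\log g\in[-\infty,0]$. Points appearing together always lie in the same $D_\omega$, and suprema range over $\omega$ as well, unless some arguments are held fixed. Assume:

(C1) For each $\delta>0$ there is $K$ such that every $D_\omega$ splits into $K$ classes, with $|g(x,y)-g(x',y)|\le\delta$ for all $y$ and all $x,x'$ in the same class.

(C2) There are $x,x'$ with $\Gamma(x,x')>\sup_y\Gamma(y,y)$, and with $\Gamma(x,x)$ and $\Gamma(x',x')$ finite.

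If points are assigned to the vertices of a multigraph, with loops allowed, its *score* is the sum of $\Gamma$ over the edges. For an ordered pair $q=(x,x')$, write $-q=(x',x)$. The orientation of a pair will store one bit.

*Lemma 2.* Assume (C1) and (C2). There are numbers $v<0$ and $\gamma>0$, and multigraphs $H_+,H_-$ with a common set of boundary vertices, divided into one group and three ordered pairs, with the following properties. Let $S_b(\mathbf x,q_1,q_2,q_3)$ be the supremum of the score of $H_b$ given its boundary values.

(i) $S_++S_-\le2v$ for all boundary values.

(ii) For some $\mathbf x^*,q_1^*,q_2^*,q_3^*$ and all signs $b,s_1,s_2,s_3$, the value $S_b(\mathbf x^*,s_1q_1^*,s_2q_2^*,s_3q_3^*)$ is finite. It exceeds $v+\gamma$ when $s_1s_2s_3=b$.

We do not force the states to take two values, as a reduction from Max-Cut would do. Instead, (i) limits what any states can achieve when the two graphs are used equally often, and (ii) shows that solving a parity equation achieves more. Fact 1 then gives a gap.

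*Lemma 3.* Assume (C1) and (C2). There are constants $v_0<v_1$ and $\Delta$, a finite subset $X^*$ of one $D_\omega$, and a polynomial-time map from Boolean formulas to pairs $(H,n)$, with the following properties. The multigraph $H$ has maximum degree at most $\Delta$ and at most $\Delta n$ vertices. If the formula is satisfiable, some assignment with values in $X^*$ has score at least $v_1n$. Otherwise every assignment has score at most $v_0n$.

## 4. Examples

The MSBP has weights $\pi_{mjh}=U_{mh}W_{jh}\prod_{l<h}(1-U_{ml}W_{jl})$, with $U_{mh}\sim\text{beta}(1,\alpha)$ and $W_{jh}\sim\text{beta}(1,\beta)$. The first weight depends on the study, the weights sum to one, and $0<\kappa_{12}<1$. Hence Theorem 1(b) and Corollary 1 apply for all $0<\alpha,\beta<\infty$. They also apply under any hyperprior on $(\alpha,\beta)$, and after truncation at any level $N\ge2$.

Independent DPs for the predictors fall under Theorem 1(a), even with a common random precision. A single DP with a product base measure falls under Theorem 1(b). So does any prior of form (3) in which each coefficient follows a nontrivial study-level clustering with positive probability, as in the local partition process of Dunson (2009).

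The infinite relational model (Kemp et al., 2006) shares values across predictors, so it is not of form (3). With a nondegenerate base measure, it gives positive probability to every weak neighborhood of some checkerboard law. With normal errors it is therefore covered by Corollary 2.

## 5. Discussion

Among the priors (3), borrowing across predictors and worst-case tractability exclude each other, unless P = NP. The obstacle does not come from stick-breaking weights, from infinitely many clusters, or from a poor sampler. It follows from inequality (4) and infinite exchangeability.

The results have definite limits. They concern the worst case and do not assert slow mixing on data drawn from the model. The constants depend on the prior, and we have not tried to estimate them. The error variance is known.

The designs are also incomplete. For exactly observed ties this cannot be dropped from Theorem 2, whose condition can hold for priors that have closed forms on complete arrays. We do not know whether Theorem 1 extends to complete designs with equal error variances. A general guarantee for a prior that borrows must therefore restrict the design or the data, or else leave the class (3), for example by letting the prior change with the number of studies.

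## Appendix: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

The quadratic form $x\mapsto\int k(x,y)^2\mu(dy)$ comes from a positive operator with trace $\int\|k(\cdot,y)\|^2\mu(dy)\le1$. At most $\delta^{-2}$ of its eigenvalues exceed $\delta^2$. Classify points by their projections onto the corresponding eigenvectors, using cells of diameter at most $\delta$. The number of cells needed depends only on $\delta$. For $x,x'$ in one class, these eigenvectors contribute at most $\delta^2$ to the form at $x-x'$, and the others contribute at most $4\delta^2$. ∎

### A.2 Proof of Lemma 2

Until the last paragraph, scores may have nonnegative real coefficients. An argument is *$\varepsilon$-optimal* for a function if its value is within $\varepsilon$ of the supremum. For pairs $q=(x,x')$ and $r=(y,y')$, define

$$\psi(q,r)=\Gamma(x,y')+\Gamma(x',y),$$

$$e(q,r)=\frac{\psi(q,r)+\psi(-q,r)}2,\qquad \beta(q,r)=\frac{\psi(q,r)-\psi(-q,r)}2,$$

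where $\beta$ is used only when $e$ is finite. The function $e$ is symmetric and is unchanged by flipping either pair, whereas $\beta$ changes sign. Also $\psi(sq,r)=e(q,r)+s\beta(q,r)$ and $|\beta|\le-e$.

*Step 1: good pairs.* Let $d=\sup_y\Gamma(y,y)$, and define $\gamma>0$ by $\Gamma(x,x')=d+2\gamma$ for the pair in (C2). Put

$$P(q)=\Lambda_0\Gamma(x,x')+\Gamma(x,x)+\Gamma(x',x'),$$

and call $q$ *good* if it is $1$-optimal for $P$. Compare with the pair in (C2) and use $\Gamma\le0$. For large $\Lambda_0\ge1$, every good pair has $\Gamma(x,x')\ge d+\gamma$. Each of its three values of $\Gamma$ is at least $-C$, where $C=1-\sup P$. Thus good pairs satisfy

$$\psi(\pm q,q)\ge-2C,\qquad \beta(q,q)\ge\gamma.\tag{7}$$

Put $\delta=\min(1,\gamma)/200$, and choose an integer $J\geq0$ with

$$2\gamma\,3^{J+1}>(2C+2)\,2^{J+2}.\tag{8}$$

If $e(q,r)\ge-2C-1$, the four values of $g$ involved are at least $\exp(-4C-2)$. By (C1), the pairs from each $D_\omega$ therefore split into $K$ classes such that

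$$|\psi(\pm\tilde q,r)-\psi(\pm q,r)|\le\delta\quad\text{if $q,\tilde q$ share a class and } e(q,r)\ge-2C-1.\tag{9}$$

Let $n=4K+1$.

*Step 2: fixing the even parts.* For $\mathbf q=(q_1,\dots,q_n)$ and weights $w_{il}\in(1,2)$, let

$$E(\mathbf q)=\Lambda_1\sum_lP(q_l)+\sum_{i<l}w_{il}\,e(q_i,q_l),\qquad E^*(w)=\sup E.$$

This score is unchanged by flipping any pair. Taking all the $q_l$ equal and using (7) gives $E^*\ge\Lambda_1n\sup P-2Cn^2$. Choose $\Lambda_1>2Cn^2+1$. Then every $1$-optimal $\mathbf q$ consists of good pairs.

The function $E^*(w)$ is finite and convex. Fix a point $w$ where it is differentiable, with partial derivatives $e_{il}$. If $\mathbf q$ is $\varepsilon_1$-optimal, perturbing $w_{il}$ by $\pm h$ gives

$$\pm e(q_i,q_l)\le\{E^*(w\pm h\mathbf 1_{il})-E^*(w)+\varepsilon_1\}/h.$$

Choose $h$ small, and then $\varepsilon_1\in(0,1]$ small. We obtain

$$|e(q_i,q_l)-e_{il}|\le\delta\quad\text{for all $i<l$ and all $\varepsilon_1$-optimal }\mathbf q.\tag{10}$$

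*Step 3: a three-way interaction.* Choose $N$ with $N\varepsilon_1/2>2^{J+2}(2C+1)$, and put $\varepsilon_2=\min(\varepsilon_1/2,\delta/N)$. Let $\mathbf q^{l\leftarrow r}$ denote $\mathbf q$ with $q_l$ replaced by $r$. For distinct indices $l,i_0,\dots,i_3$, a number $t\in\{1,2,4,\dots,2^J\}$, and signs $s=(s_0,\dots,s_3)$, define

$$F_s(\mathbf q)=\sup_r\Big\{NE(\mathbf q^{l\leftarrow r})+t\sum_{k=0}^3\psi(s_kq_{i_k},r)\Big\}.$$

We claim that, for every $\mathbf q$ that is $\varepsilon_2$-optimal for $E$, the indices and $t$ can be chosen so that

$$\sum_{s:\,s_0=1}s_1s_2s_3\,F_s(\mathbf q)\le-\gamma.\tag{11}$$

Five of the $n$ pairs share a class. Take them to be $a=q_l$ and $q_{i_0},\dots,q_{i_3}$. Since $a$ is good, (7) and (9) give

$$\psi(\pm q_{i_k},a)\ge-2C-1,\qquad |e(q_{i_k},a)-e(a,a)|\le\delta.$$

Taking $r=a$ shows that $F_s(\mathbf q)\ge NE(\mathbf q)-4t(2C+1)$. Because $\psi\le0$, the choice of $N$ lets us restrict the supremum to

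$$\mathcal A=\{r:\ \mathbf q^{l\leftarrow r}\text{ is $\varepsilon_1$-optimal for }E\}.$$

This set contains $a$ and is closed under flips. For $r\in\mathcal A$, applying (10) to $\mathbf q$ and to $\mathbf q^{l\leftarrow r}$ gives $|e(q_{i_k},r)-e(a,a)|\le3\delta$. In particular $e(q_{i_k},r)\ge-2C-1$. So (9) applies, and yields $|\beta(q_{i_k},r)-\beta(a,r)|\le\delta$ and $|\beta(a,r)|\le-e(a,r)\le 2C+1$. Hence

$$|\psi(s_kq_{i_k},r)-e(a,a)-s_k\beta(a,r)|\le4\delta.$$

It follows that

$$\Big|F_s(\mathbf q)-NE(\mathbf q)-4t\,e(a,a)-\Phi\Big(t\sum_ks_k\Big)\Big|\le16t\delta,\tag{12}$$

where

$$\Phi(u)=\sup_{r\in\mathcal A}\big[N\{E(\mathbf q^{l\leftarrow r})-E(\mathbf q)\}+u\beta(a,r)\big].$$

The function $\Phi$ is even. Taking $r=\pm a$ for the lower bound, and using $N\varepsilon_2\le\delta$ for the upper bound, we have

$$\gamma|u|\le\Phi(u)\le\delta+(2C+1)|u|.$$

Some $t\in\{1,2,\dots,2^J\}$ has $\Phi(4t)\le3\Phi(2t)$. Otherwise $\Phi(2^{J+2})>3^{J+1}\Phi(2)\ge2\gamma\,3^{J+1}$, which contradicts the upper bound and (8). For this $t$, (12) bounds the left side of (11) by

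$$\Phi(4t)-4\Phi(2t)+3\Phi(0)+128t\delta\le-2t\gamma+131t\delta\le-\gamma.$$

This proves the claim.

*Step 4: the two graphs.* Let

$$T(\mathbf q)=\Lambda_2E(\mathbf q)+\sum F_s(\mathbf q),\qquad v=\sup T,$$

where the sum runs over all choices of indices, of $t$, and of $s\in\{\pm1\}^4$. The function $T$ is unchanged by flipping any pair. Every $F_s$ is nonpositive. On configurations that are $\varepsilon_1$-optimal for $E$, every $F_s$ is bounded below, by (10) and the choice $r=q_l$. Hence $v$ is finite and, for large $\Lambda_2$, every configuration that is $1$-optimal for $T$ is $\varepsilon_2$-optimal for $E$.

Choose $\mathbf q^*$ with $T(\mathbf q^*)\ge v-\min(1,\gamma/2)$. Choose indices and $t$ for which (11) holds at $\mathbf q^*$. For these choices, let $T_\pm$ be the sum of the four $F_s$ with $s_0=1$ and $s_1s_2s_3=\pm1$. Let $T_0$ be the sum of all remaining terms of $T$, and set

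$$S_+=T_0+2T_-,\qquad S_-=T_0+2T_+.$$

Then $S_++S_-=2T\le2v$. Both functions are finite at $\mathbf q^*$, and (11) gives $S_+(\mathbf q^*)\ge v+\gamma/2$. Flipping any one of $q_{i_1},q_{i_2},q_{i_3}$ interchanges $S_+$ and $S_-$. Take these as the three boundary pairs, and let the other $n-3$ pairs form the boundary group. Each $S_b$ is a supremum of a score, with one interior pair for each $F_s$. This proves (i) and (ii) with real coefficients and a smaller $\gamma$.

Finally, multiply by a large integer $R$ and round the coefficients up to integers. Since $\Gamma\le0$, (i) holds with $Rv$ in place of $v$. For each of the finitely many cases in (ii), fix nearly optimal interior values. Rounding lowers their scaled scores by $O(1)$, so (ii) holds with a gap proportional to $R$. The new $v$ is negative because scores are nonpositive. ∎

### A.3 Proof of Lemma 3

Take a system from Fact 1, with $\varepsilon$ to be chosen. List each equation with its variables in all six orders. Equation $c$ then has variables $u_1(c),u_2(c),u_3(c)$ and sign $b_c$.

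If the formula is unsatisfiable, then for all functions $h_k$ with values in $[-1,1]$,

$$\Big|\operatorname{ave}_c\,b_c\prod_{k=1}^3h_k(u_k(c))\Big|\le9\varepsilon.\tag{13}$$

Indeed, this average is a symmetric trilinear form. Let $Q(h)$ be its diagonal. We have $Q\le2\varepsilon$ on sign vectors. Since $Q$ is odd and is affine in each coordinate, $|Q|\le2\varepsilon$ on the whole cube. The form equals $\frac1{48}\sum_ss_1s_2s_3\,Q(s_1h_1+s_2h_2+s_3h_3)$, and each of the eight terms in the sum is at most $54\varepsilon$ in absolute value. This gives (13).

We keep degrees bounded by the expander replacement of Papadimitriou and Yannakakis (1991), which Piddock (2025) also applies to reference vertices. For each equation $c$, create a copy $X_{c,0}$ of the boundary group and copies $X_{c,1},X_{c,2},X_{c,3}$ of the boundary pairs.

For $k=1,2,3$, a *$k$-cloud* is the set of equations with a given value of $u_k$. The single $0$-cloud contains all the equations. Place the graph of Fact 2 on every cloud. For each $c$, and each choice of neighbors $c_k$ of $c$ in its $k$-cloud for $k=0,\dots,3$, attach a copy of $H_{b_c}$ to $X_{c_0,0},\dots,X_{c_3,3}$. Each copy has its own interior vertices.

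Call the resulting multigraph $H$, and let $n$ be the number of copies. Each $X_{c,k}$ is used $D^4$ times, so the size and degree bounds hold.

Suppose that the formula is satisfiable, and let $(s_u)$ satisfy a fraction $1-\varepsilon$ of the equations. Assign $\mathbf x^*$ to $X_{c,0}$ and $s_{u_k(c)}q_k^*$ to $X_{c,k}$. Use fixed interior values as in Lemma 2(ii). All values lie in a fixed finite set $X^*$. For small $\varepsilon$, the score is at least $(v+3\gamma/4)n$.

Now suppose that the formula is unsatisfiable. Put $\bar S_b=\max(S_b,2v)$. Since $S_b\le0$, we still have $\bar S_++\bar S_-\le2v$. Thus

$$S_b\le v+b\tau,\qquad \tau=(\bar S_+-\bar S_-)/2,\qquad|\tau|\le|v|.$$

The function $\exp S_b$ is a supremum of products of a fixed number of values of $g$. By (C1), there is therefore $K'$, free of $\varepsilon$ and $\omega$, with the following property. The possible values of each of the four boundary arguments split into $K'$ classes, such that $\tau$ varies by at most $\gamma/8$ on each product of classes.

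For any assignment, the average of $b_c\tau$ over the copies is consequently at most

$$\gamma/8+K'^4|v|\,\max\Big|\operatorname{ave}\,b_c\prod_{k=0}^3h_k(c_k)\Big|,$$

where $h_k(c')$ indicates whether the value of $X_{c',k}$ lies in a specified class. Averaging over $c_k$ replaces $h_k$ by its neighbor average. By Fact 2, this is within $\varepsilon$ of the cloud mean of $h_k$ in $L^2$. The cloud mean is constant for $k=0$, and is otherwise a function of $u_k(c)$. By (13), the maximum is at most $13\varepsilon$. For small $\varepsilon$, the score is thus at most $(v+\gamma/4)n$. ∎

### A.4 Proof of Theorem 2

Dividing all the $k_z$ by a common integer, we may assume that their norms are at most one. Let $\mathcal S$ be the weak support of the law of $\mu$. For $\mu\in\mathcal S$, let $D_\mu$ be the support of $\mu$.

Every finite tuple from such a $D_\mu$ lies in the support of the law of the corresponding number of study states. Conversely, the states almost surely lie in one such $D_\mu$. Hence $0\le k_z\le1$ on $D_\mu^2$, and the essential suprema in (6) are suprema over these sets.

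For an integer $R$, define

$$u_\mu(x,x')=\int A(x,y)^RB(x',y)^R\mu(dy),\qquad g_\mu(x,x')=u_\mu(x,x')\,u_\mu(x',x).$$

This is jointly continuous in $(\mu,x,x')$. Apply Lemma 1 to each $k_z$ and take a common refinement. Since all factors lie in $[0,1]$, this gives (C1).

Let $\lambda^2$ be the right side of (6). Then $g_\mu(x,x)\le\lambda^{2R}$ on every $D_\mu$. By (6), there are $\mu\in\mathcal S$ and $x_1,\dots,x_4\in D_\mu$ at which the product on the left exceeds some $\rho>\lambda^2$, and at which $k_z(x_i,x_{i'})>0$ for all $z$ and all $i\ne i'$. Neighborhoods of $x_2$ and $x_4$ have positive mass. So $g_\mu(x_1,x_3)\ge c_0\rho^R$, with $c_0>0$ free of $R$. Also $g_\mu(x_1,x_1)$ and $g_\mu(x_3,x_3)$ are positive. Thus (C2) holds for large $R$.

Take $(H,n)$ from Lemma 3, repeat each edge $R'$ times, and make each vertex a study. For each edge $\{m,m'\}$, add two new studies. Pair the first with $m$ on predictors whose outcomes are the factors of $A^R$, and with $m'$ on predictors whose outcomes are the factors of $B^R$. Treat the second in the same way, with $m$ and $m'$ interchanged. This is a paired data set of bounded degree with $p=O(n)$. Integrating out the new studies in (5) gives

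$$\mathcal L=E\prod_{\{m,m'\}\in H}g_\mu(x_m,x_{m'})^{R'}.$$

If the formula is unsatisfiable, then $\log\mathcal L\le R'v_0n$.

If it is satisfiable, take the assignment into $X^*\subset D_{\mu^*}$. Choose small balls around the points of $X^*$, and a small weak neighborhood of $\mu^*$. By continuity, moving within these sets lowers the score of $H$ by at most $(v_1-v_0)n/4$. By the portmanteau theorem, we may also suppose that every measure in the neighborhood gives each ball mass at least some $\zeta>0$. The neighborhood has prior probability $\zeta'>0$. None of these choices depends on the formula or on $R'$. Therefore

$$\log\mathcal L\ge\log\zeta'+\Delta n\log\zeta+R'n\{v_1-(v_1-v_0)/4\}.$$

For a large constant $R'$, this is at least $R'n(v_0+v_1)/2$. The two cases are separated by a constant multiple of $p$, which proves the first assertion. The second follows by writing $\mathcal L$ as a product of $p$ successive predictive densities. ∎

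### A.5 Proof of Theorem 1 and Corollary 1

Let $\phi_m=\{\pi_h(\omega,\xi_m,\cdot)\}_{h\ge1}$, an element of the unit ball of $L^2([0,1];\ell^2)$. Then $\kappa_{mm'}=\langle\phi_m,\phi_{m'}\rangle$.

Let $f_1$ and $f_0$ be the densities of an outcome $(y,y')$ given a tie and given no tie. They are positive, symmetric and real analytic. They differ, because $f_1(y,y)-f_0(y,y)$ is the expected variance, under the nonatomic $G_{0j}$, of the normal likelihood at $y$. Given the study variables and $\omega$, an outcome has density

$$k_z=f_0(z)+\{f_1(z)-f_0(z)\}\kappa_{mm'}.$$

For any finite set of outcomes, this is a pair model with states $(1,\phi_m)/\sqrt2$.

*Part (a).* If (4) fails, then $\operatorname{var}(\kappa_{12}\mid\omega)=0$. For almost every $\omega$, continuity shows that the inner product is constant on the square of the support of $\phi_1$. Any two points of that support are then at distance zero. Hence the weights do not depend on the study, and $\kappa_{mm'}=\kappa(\omega)$.

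Now $\mathcal L=E\prod_zk_z(\kappa)^{p_z}$, where $p_z$ counts the outcomes equal to $z$. Each $\log k_z$ is Lipschitz in $\kappa$. Divide $[0,1]$ into short intervals, and fix a rational point in each interval of positive probability. The maximum of $\sum_zp_z\log k_z(\kappa)$ over these points is within $\varepsilon p/2+O(1)$ of $\log\mathcal L$. The finitely many count vectors with small $p$ can be tabulated.

*Part (b).* Let $t_1(z)$ and $t_0(z)$ be the posterior means of the first coefficient in a pair, given its outcome $z$ and a tie or no tie. Then $t_1-t_0=\sigma^2\partial_y\log(f_1/f_0)$. This analytic function is not identically zero, since otherwise symmetry would make $f_1/f_0$ constant. We can therefore choose rational $z^\pm$ at which $t_1\ne t_0$, and at which the values $r^\pm$ of $f_1/f_0$ satisfy $r^+>1>r^->0$. Put

$$\tilde\kappa=\frac{(1-r^-)\{1+(r^+-1)\kappa\}}{r^+-r^-}\in(0,1).$$

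Then $k_{z^+}$ and $k_{z^-}$ are constant multiples of $\tilde\kappa$ and $1-\tilde\kappa$.

By (4), with positive probability the support of the study states contains two distinct points $x,y$. Write $\tilde\kappa=a_0+a_1\kappa$, with $a_0,a_1>0$. This is the inner product of the vectors $(\sqrt{a_0},\sqrt{a_1}\phi)$, and distinct vectors of this form are not proportional. With $t=\tilde\kappa(x,y)$, the Cauchy–Schwarz inequality is therefore strict:

$$\tilde\kappa(x,x)\,\tilde\kappa(y,y)>t^2.\tag{14}$$

Take $A=k_{z^+}^{\,n_1}$ and $B=k_{z^-}^{\,n_2}$, and put $\rho=n_1/(n_1+n_2)$. Evaluate the left side of (6) at $x_1=x_2=x$ and $x_3=x_4=y$, which is allowed by the first part of Section A.4. The logarithm of the ratio of the two sides, divided by $n_1+n_2$, is at least

$$\rho\log\{\tilde\kappa(x,x)\tilde\kappa(y,y)\}+2(1-\rho)\log(1-t)-2\{\rho\log\rho+(1-\rho)\log(1-\rho)\}.$$

By (14) this is positive at $\rho=t$, and hence at a nearby rational $\rho$. Theorem 2 now gives the hardness of task 1.

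Let $\varpi$ be the posterior probability of a tie for predictor $j$, given the first $j$ outcomes. By Bayes' rule, the predictive density of $z_j$ given the earlier outcomes is

$$\{\varpi/f_1(z_j)+(1-\varpi)/f_0(z_j)\}^{-1}.$$

Its logarithm is Lipschitz in $\varpi\in[0,1]$. Solving task 2 with a small enough constant, for each $j$, thus solves task 1.

The corresponding posterior mean is $\varpi t_1(z_j)+(1-\varpi)t_0(z_j)$. Since $t_1\ne t_0$ at $z^\pm$, solving task 3 solves task 2. Finally, $O(\log p)$ independent runs of an approximate sampler estimate each $\varpi$ to the required accuracy, with failure probability at most $1/(3p)$. Such a sampler would give NP $\subseteq$ BPP. Take $c$ to be the smallest of the resulting constants.

*Corollary 1.* The two likelihoods are now $\kappa$ and $1-\kappa$, which are almost surely positive. With positive probability $\phi_1\ne\phi_2$. These vectors are not proportional, because the coordinates of each integrate to a total of one. So (14) holds with $\kappa$ in place of $\tilde\kappa$ and with $0<t<1$. The same argument gives (6), and Theorem 2 applies. ∎

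### A.6 Proof of Corollary 2

For a response value $y$, let $a_y(\omega,\xi,\eta)$ be its conditional density given the three latent variables. These functions are positive and uniformly bounded, and

$$k_{(y,y')}=\int a_y(\omega,\xi_m,\eta)\,a_{y'}(\omega,\xi_{m'},\eta)\,d\eta.$$

For a finite set of outcomes, collect the relevant functions $a_y(\omega,\xi_m,\cdot)$ into one vector and rescale it. This gives a pair model. Each $k_z$ is a weakly continuous function of $F_{mm'}$.

Let $h\ne h'$ be the densities obtained by adding normal errors to $Q$ and $Q'$, and put $\bar h=(h+h')/2$. Let $\mathcal Z$ be a rational square grid, and set $w_z=\bar h(z)/\sum_{\mathcal Z}\bar h$. Allowing real exponents for the moment, put $k_z^{w_z}$ into $A$ if $h(z)\ge h'(z)$, and into $B$ otherwise.

For every normal mixture density $k$, Jensen's inequality gives

$$\sum_zw_z\log\frac{k(z)}{\bar h(z)}\le\log\frac{\sum_{\mathcal Z}k}{\sum_{\mathcal Z}\bar h}.$$

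Evaluate the left side of (6) at $(Q,Q,Q',Q')$. The logarithm of the ratio of the two sides is at least

$$2\sum_zw_z\log\frac{\max\{h(z),h'(z)\}}{\bar h(z)}-2\log\frac{\sup_k\sum_{\mathcal Z}k}{\sum_{\mathcal Z}\bar h}.$$

Let the grid become fine and cover the plane. The first sum tends to $\int\bar h\log\{\max(h,h')/\bar h\}>0$. The last logarithm has limit superior at most zero, because Riemann sums of a normal density over a full lattice tend to one uniformly in its mean. The expression is thus positive for some grid.

Replace $w_z$ by $\lceil Rw_z\rceil$. Because the $k_z$ are bounded above, the logarithm of the ratio is at least $R$ times this positive expression, less a constant. So (6) holds for large $R$.

For the last assertion, consider joint moments of integrals of bounded continuous functions against the $F_{mm'}$. Each is the expectation of a bounded continuous function of finitely many $\theta_{mj}$. The conditional law of $(F_{12},F_{34},F_{14},F_{32})$ is therefore weakly continuous in $P_\omega$.

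Under a checkerboard, this law gives mass $1/8$ to $(Q,Q,Q',Q')$, where $Q$ is uniform on $\{(a,a),(a',a')\}$ and $Q'$ is uniform on $\{(a,a'),(a',a)\}$. If the checkerboard law is in the support of $P_\omega$, every neighborhood of this point has positive prior probability. ∎
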